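\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}\,}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\hh}{\mathbf{h}}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}

\title{Wide Normalized Classifiers under the Default Scaling\\
Learn Two-Layer Networks in Polynomially Many Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Under the default scaling, a classifier has the standard Gaussian initialization and a learning rate that does not depend on width.
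Its logits diverge as the width grows, and its tangent kernel keeps evolving.
We ask what such a model can learn.
We consider a hidden layer with a saturating activation, followed by RMS normalization and a linear readout, and train all parameters jointly by plain SGD on the cross-entropy loss.
For ReLU6 or hard tanh, a wide enough network makes only polynomially many mistakes on any sequence labeled by a polynomial-size majority circuit of depth two.
This covers parities, DNF formulas and intersections of halfspaces.
The same holds for every Barron classifier with a margin on quantized inputs.
The bound tolerates label noise.
It extends to residual networks of any depth, although a constant learning rate is far beyond their stability threshold.
For tanh and real inputs, we show that an unstable learning rate is itself useful: it yields Barron classifiers from a polynomial, dimension-free number of samples, provided that the first minibatch is well conditioned.
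The width we require is exponential, as cryptographic hardness results lead one to expect.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Infinite-width limits were introduced in the hope of proving what neural networks learn.
The NTK limit \cite{jacot} comes with general quantitative guarantees, but it is a kernel method.
The mean-field limit \cite{mei,cb18} changes its features, but its general guarantees give no rate or rely on injected noise \cite{cb20,wei}.
Quantitative results for it mostly concern particular targets and input distributions.

Golikov \cite{golikov} observed that classifiers have further limits, since a prediction depends only on the sign of a logit.
One of them is the \emph{default} limit, in which the initialization is standard \cite{he} and the learning rate stays fixed as the width grows.
Logits diverge in this limit, so only misclassified examples produce updates.
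Haas et al.\ \cite{haas} later gave evidence that networks in the standard parameterization are, in practice, trained with divergent logits.
Both works determine which quantities stay finite and which ones move.
They leave open which concepts are learned, and how fast.

We answer this question for networks with a saturating activation and a normalization layer before the readout.
We make the following contributions.

\begin{enumerate}
\item We prove a mistake bound for the default scaling that is uniform in width (Theorem~\ref{thm:main}).
It holds for every order of the examples, with Gaussian initialization and all layers trained together.
No schedule, weight decay or added noise is used.
\item We deduce polynomial mistake bounds for majority circuits of depth two and for Barron classifiers on quantized inputs (Propositions~\ref{prop:circuits} and~\ref{prop:barron}).
For instance, a parity of $m$ out of $n$ bits is learned to error $\varepsilon$ from $\tilde O(m^4 n/\varepsilon)$ examples under every input distribution.
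\item We extend the bound to residual networks of any depth with a single width-independent learning rate (Theorem~\ref{thm:deep}).
Existing criteria classify this scaling as unstable \cite{yanghu} or catastrophically unstable \cite{haas}.
\item We prove a dimension-free guarantee for tanh networks on real inputs (Theorem~\ref{thm:tanh}).
Here an unstable first step creates the features that the later steps use.
\end{enumerate}

\section{Training a normalized one hidden layer net with SGD}
\label{sec:main}

Inputs belong to a set $\XX \subset \RR^{D}$ and satisfy $\|\xx\| \le 1$.
Labels are $y \in \{-1,1\}$.
A network of width $d$ computes
\begin{equation}
f(\xx) = \frac{1}{r(\xx)} \sum_{j=1}^d a_j g_j h_j(\xx),
\qquad
r(\xx) = \sqrt{\kappa^2 + \|\hh(\xx)\|^2/d},
\qquad
h_j(\xx) = \phi(\ww_j^T \xx).
\label{eq:model}
\end{equation}
This is a hidden layer, an RMS normalization \cite{rms} with its usual trainable gains $g_j$ and stabilizing constant $\kappa \in (0,1]$, and a readout.
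We initialize the parameters independently:
\[
\ww_j^{(0)} \sim \NN(0, I), \qquad a_j^{(0)} \sim \NN(0, 1/d), \qquad g_j^{(0)} = 1 .
\]

At step $k = 0, \ldots, T-1$ we receive a batch $(\xx_i^{(k)}, y_i^{(k)})_{i=1}^B$ and take a gradient step on its mean loss $\ln(1+e^{-yf(\xx)})$.
All layers use the same batch.
The learning rate is $\eta$ for the readout and the gains, and $\eta_w \ge 0$ for the hidden layer.
Put $\omega_i = [\,r(\xx_i)(1+e^{y_i f(\xx_i)})\,]^{-1}$.
Omitting the step index, we have
\begin{gather}
\Delta a_j = e_j g_j, \qquad \Delta g_j = e_j a_j, \qquad
e_j = \frac{\eta}{B} \sum_{i=1}^B \omega_i y_i h_j(\xx_i),
\label{eq:ag}\\
\Delta \ww_j = \frac{\eta_w}{B} \sum_{i=1}^B \omega_i y_i \, \phi'(\ww_j^T \xx_i)
\left( a_j g_j - \frac{f(\xx_i) h_j(\xx_i)}{d\, r(\xx_i)} \right) \xx_i .
\label{eq:w}
\end{gather}
A network with raw inputs of norm at most $R$, hidden weights of variance $R^{-2}$ and one global learning rate $\eta$ corresponds to $\eta_w = \eta R^2$.
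Keeping $\eta$ and $\eta_w$ fixed as $d \to \infty$ gives the default exponents $(q_\sigma, \tilde q_a, \tilde q_w) = (-1/2, 1, 0)$ of \cite{golikov}.

A \emph{mistake} is an example with $y f(\xx) \le 0$ at the step when it is presented.
Constants in $O(\cdot)$ depend only on $\phi$ and $\kappa$.
We use one condition on the activation and one on the teacher.

\begin{condition}
\label{cond:activation}
The activation $\phi: \RR \to [-1,1]$ is Lipschitz.
For some $z_0>0$, it equals a constant $\phi_-$ on $(-\infty,-z_0]$ and a constant $\phi_+ > \phi_-$ on $[z_0,\infty)$.
We write $\delta_\phi = (\phi_+ - \phi_-)/2$.
\end{condition}

Hard tanh, hard sigmoid and ReLU6$/6$ satisfy this condition.
Dividing ReLU6 by $6$ only changes $\kappa$ in \eqref{eq:model}.
Any convention for $\phi'$ at the kinks is allowed.

\begin{condition}
\label{cond:teacher}
The teacher is a weighted vote $F(\xx) = \sum_{l=1}^N \nu_l \sign(\uu_l^T \xx)$.
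Here $\nu$ is a probability vector, $\|\uu_l\| = 1$, and $|\uu_l^T \xx| \ge \rho > 0$ for all $l$ and all $\xx \in \XX$.
\end{condition}

Our main result is proved in Appendix~\ref{sec:app_main}.

\begin{theorem}
\label{thm:main}
Assume Conditions~\ref{cond:activation} and~\ref{cond:teacher}.
Let $B = 1$, $\gamma \in (0,1]$ and $\beta \in (0,1)$.
Let $0 < \eta \le \kappa \delta_\phi \gamma/3$, and let $\eta_w \ge 0$ be arbitrary.
Define
\[
c = \min\left\{ \sqrt{2D}, \sqrt{2 \ln(4|\XX|)} \right\},
\qquad
\Lambda = (c + z_0 + 1)/\rho ,
\]
and suppose that $d \ge \max\{32 e^{\Lambda^2/2} \ln(4N/\beta), \, 2/\beta\}$.
Then, with probability at least $1-\beta$ over the initialization, the following holds for all $T$ and all sequences in $\XX \times \{-1,1\}$ simultaneously.
The number of mistakes in the first $T$ steps is at most
\begin{equation}
\frac{3}{\eta \delta_\phi \gamma} \left( \frac{\Lambda^2}{2} + \ln\left(32 + \frac{16T}{d}\right) \right)
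+ \frac{6}{\kappa\gamma} \sum_{k<T} \left(\gamma - y^{(k)} F(\xx^{(k)})\right)_+ .
\label{eq:bound}
\end{equation}
\end{theorem}

Suppose that $yF(\xx) \ge \gamma$ for all examples, and take the largest allowed $\eta$.
For $T \le d$, the bound becomes
\begin{equation}
O\left( \frac{\min\{D, \ln(4|\XX|)\}}{\gamma^2 \rho^2} \right).
\label{eq:clean}
\end{equation}
It depends neither on the width nor on the number of teacher units.
Each corrupted label adds $O(1/\gamma)$ mistakes.
Letting $d \to \infty$, we see that every limit point of the sequence of predictions obeys \eqref{eq:clean} for all time.
We do not need the limit to be unique.

If the sequence is independent of the initialization, we may take $\XX$ to be its own set of inputs, so that $|\XX| \le T$.
For i.i.d.\ examples, the expected number of mistakes is the sum of the expected test errors of the iterates.
A mistake bound therefore also bounds the test error of a uniformly chosen iterate.

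The proof has three ingredients.
First, \eqref{eq:ag} multiplies $g_j \pm a_j$ by $1 \pm e_j$, so a neuron that correlates with the mistakes grows exponentially.
Second, the mean of $a_j^2+g_j^2$ grows essentially only at second order in $\eta$, however the features move.
Third, the Gaussian tail contains a fraction of order $e^{-\Lambda^2/2}$ of neurons that are saturated on all of $\XX$ and reproduce a given teacher unit.
Their incoming weights receive no gradient.
These neurons are exponentially rare, but exponential growth makes up for that within polynomially many mistakes.
The remaining neurons follow a nonconvex dynamics that we never have to solve.

Divergent logits are what removes the dependence on $T$ in the limit.
If the output is multiplied by $\sigma$ and the learning rates are divided by $\sigma$, the same proof gives \eqref{eq:bound} with $T/(\sigma d)$ in place of $T/d$.
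The mean-field choice $\sigma = 1/d$ thus costs a term $\ln T$.

\section{What wide nets learn}
\label{sec:learn}

\subsection{Majority circuits and Barron classifiers}

In this subsection $\phi$ satisfies Condition~\ref{cond:activation}, $B = 1$ and $T \le d$.
The width is as required by Theorem~\ref{thm:main}, and $\eta$ is the largest rate that it allows.
The bounds hold with probability at least $1-\beta$, and the proofs are in Appendix~\ref{sec:app_props}.

\begin{prop}
\label{prop:circuits}
Encode $\xi \in \{-1,1\}^n$ as $\xx = (1,\xi)/\sqrt{n+1}$.
Let the labels be
\[
y = \sign\Bigl( \sum_l b_l \sign\bigl(\vv_l^T (1,\xi)\bigr) \Bigr),
\]
where the weights are integers, no sign has a zero argument, $\|\vv_l\| \le W_1$ and $\sum_l |b_l| \le W_2$.
Then SGD makes $O(W_1^2 W_2^2 n^2)$ mistakes on every sequence.
On a sequence chosen independently of the initialization, it makes $O(W_1^2 W_2^2 \, n \ln(4T))$ mistakes.
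The latter bound is $O(m^4 n \ln(4T))$ for a parity of $m$ bits, and $O(s^2 m^2 n \ln(4T))$ for a DNF with $s$ terms of length at most $m$.
\end{prop}

Goldmann, H{\aa}stad and Razborov \cite{ghr} proved that a majority of polynomially many threshold gates with arbitrary weights equals a polynomial-size majority circuit of depth two.
Hence intersections of polynomially many arbitrary halfspaces on the cube are also learned with polynomially many mistakes.

No fixed kernel has a margin that explains these bounds.
For any feature map with $\|\Phi(\xi)\| \le 1$, Parseval's identity gives $\sum_{|S|=m} \|\EE \Phi(\xi) \prod_{i \in S} \xi_i\|^2 \le 1$ for uniform $\xi$.
Some parity of $m$ bits therefore has margin at most $\binom{n}{m}^{-1/2}$.

Next we consider ReLU teachers of any width.
A \emph{Barron function of norm at most one} \cite{barron,bach} has the form
\begin{equation}
G(\xx) = \int \varsigma \max(0, \theta^T \xx) \, \nu(d\varsigma, d\theta),
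\label{eq:barron}
\end{equation}
where $\nu$ is a probability measure on $\{-1,1\} \times \{\|\theta\| \le 1\}$.

\begin{prop}
\label{prop:barron}
Let $R$ be a positive integer, and let $\XX = \{(1,\xi)/R: \xi \in \mathbb{Z}^{D-1}, \|(1,\xi)\| \le R\}$.
Suppose that all examples satisfy $y G(\xx) \ge \gamma > 0$ for some $G$ of the form \eqref{eq:barron}.
Then SGD makes $O(D^2 R^4/\gamma^4)$ mistakes.
\end{prop}

\subsection{Deep residual nets}

Let $\phi = \mathrm{ReLU6}/6$, and define
\begin{equation}
\hh^1 = \phi(W_1 \xx), \qquad
\hh^{l} = \hh^{l-1} + \phi(W_l \hh^{l-1} + \mathbf{b}_l), \quad l = 2, \ldots, H.
\label{eq:resnet}
\end{equation}
We use $\hh^H$ in place of $\hh$ in \eqref{eq:model}.
The entries of $W_1$ and of $\mathbf{b}_l$ are independent $\NN(0,1)$, and those of $W_2, \ldots, W_H$ are independent $\NN(0,1/d)$.

A $d \times d$ layer with this initialization becomes unstable once its learning rate exceeds the order $d^{-1/2}$ \cite{haas}.
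We show in Appendix~\ref{sec:app_deep} that the network learns regardless.

\begin{theorem}
\label{thm:deep}
Fix a sequence of $T$ examples, a teacher satisfying Condition~\ref{cond:teacher} on their inputs, and $\gamma \in (0,1]$, $\beta \in (0,1)$.
Train \eqref{eq:resnet} with $B = 1$ and $\eta = \kappa\gamma/(6H^2)$.
The hidden layers may have arbitrary learning rates, in particular the same rate $\eta$.
For all sufficiently large $d$, with probability at least $1-\beta$, the number of mistakes is at most
\[
O\left( \frac{H^3 (\rho^{-2} + H^3)}{\gamma^2} \ln \frac{2NHT}{\beta} \right)
+ \frac{6H}{\kappa\gamma} \sum_{k<T} \left(\gamma - y^{(k)} F(\xx^{(k)})\right)_+ .
\]
\end{theorem}

The proof uses the skip connections.
It shows that instability does not prevent learning; it does not show that depth enlarges the learnable class.

\subsection{A smooth activation outside the band of dynamical stability}

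For $\phi = \tanh$, the argument above fails.
The derivative never vanishes, and the exponentially large factor $a_j g_j$ in \eqref{eq:w} can overcome the saturation provided by the Gaussian tail.
A large $\eta_w$ removes this difficulty.
If $\eta_w \gg \sqrt d$, the first step overwrites the hidden weights with large combinations of training examples.
The resulting neurons are saturated deeply enough to stay in place.

We take inputs of the form $\xx = (\sqrt3/2, \xi)$ with real $\xi$ and $\|\xi\| \le 1/2$.
The constant coordinate plays the role of a bias.
Examples are drawn independently from a distribution $\DD$.

\begin{condition}
\label{cond:gram}
With probability at least $1 - \varepsilon/10$, the Gram matrix of $B$ independent inputs has smallest eigenvalue at least $\lambda$.
\end{condition}

This condition asks for high-dimensional inputs.
It holds with $\lambda = 1/32$ whenever $\xi$ contains an independent block that is uniform on a sphere of radius $1/4$ and of large enough dimension.
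The rest of the input is then unrestricted, so the condition can be enforced by rescaling the inputs and padding them with noise.
The next result is proved in Appendix~\ref{sec:app_tanh}.

\begin{theorem}
\label{thm:tanh}
Let $\phi = \tanh$ and $\gamma, \varepsilon, \lambda \in (0,1]$.
There are constants $C_1, C_2$ and a polynomial $P$ in $(1/\gamma, 1/\varepsilon, 1/\lambda)$, depending only on $\kappa$, with the following property.
Take
\[
\eta = \frac{\kappa\gamma}{6}, \quad
B = \left\lceil \frac{C_1}{\gamma^3 \varepsilon} \right\rceil, \quad
T = \left\lceil \frac{C_2 B \ln^2 B}{\lambda \gamma^2 \varepsilon} \right\rceil, \quad
d \ge e^{P}, \quad
\eta_w \ge P \sqrt d \ln d .
\]
Then, for every $\DD$ satisfying Condition~\ref{cond:gram} and every $G$ of the form \eqref{eq:barron},
\[
\frac1T \sum_{k<T} \EE \PP_{(\xx,y)\sim\DD}\bigl( y f^{(k)}(\xx) \le 0 \bigr)
\le \varepsilon + \frac{12}{\kappa\gamma} \, \EE_{(\xx,y)\sim\DD} \bigl(\gamma - y G(\xx)\bigr)_+ .
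\]
\end{theorem}

The sample size $BT = \tilde O(\gamma^{-8} \varepsilon^{-3} \lambda^{-1})$ does not depend on $D$, and there is no upper limit on $\eta_w$.
In the notation of \cite{golikov}, the theorem covers every exponent $\tilde q_w > 1/2$.
A single constant learning rate falls into this regime when the layer reads order $d$ inputs of unit size, since then $\eta_w \asymp \eta d$.
This is the case for a head trained on a frozen representation of comparable width.

\section{Related work}
\label{sec:related}

The default limit and the role of divergent logits come from \cite{golikov}.
Stability classifications for deep networks appear in \cite{yanghu,haas}.
Our model differs from that of \cite{golikov} in its saturating activation, its normalization layer, and its use of one batch for all layers.

The closest general guarantees concern the mean-field limit.
Chizat and Bach \cite{cb20} show that its gradient flow, if it converges in a suitable sense, maximizes the Barron margin.
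They obtain a rate when the directions of the neurons are fixed, and they leave a quantitative result for full training open.
Wei et al.\ \cite{wei} obtain polynomial time for a regularized flow into which fresh neurons are continually injected.
Telgarsky \cite{telgarsky} studies regimes in which neurons rotate little.
For our architecture, a polynomial bound holds for discrete SGD with no convergence assumption, no injected neurons and no restriction on how far typical neurons move.

The mechanism behind Lemma~\ref{lemma:core} is not new.
Multiplicative updates and their potential analysis go back to Littlestone's Winnow \cite{littlestone}.
That gradient descent on a product of two parameters imitates such updates is known from Amid and Warmuth \cite{amid}; see also \cite{woodworth,cb20}.
Those analyses use fixed features.
We observe that a normalization gain supplies the product, that the upper bound on the potential survives arbitrary motion of the features, and that saturation preserves enough useful features.

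The view of width as a search over lucky neurons is developed by Edelman et al.\ \cite{edelman}.
They learn sparse parities under the uniform distribution, using a sparse initialization and rates that vary across layers and steps, and they ask for analogous results with dense initializations.
Feature learning by one large step is studied in \cite{ba,damian}, where the algorithm freezes the hidden layer afterwards.
In Theorem~\ref{thm:tanh} the learning rates never change.
Its proof also uses the perceptron bound \cite{novikoff} with a standard random stopping argument; see \cite{freund}.

Distribution-free separations between networks and fixed features are proved in \cite{allenzhu,barzilai,ordinary}.
The last of these treats ordinary SGD on ReLU networks with Gaussian initialization.
These works concern specially structured classes and efficient learners.
We treat all two-layer teachers with a margin, and we pay for this in width.
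Klivans and Sherstov \cite{klivans} showed that polynomial-size majority circuits of depth two cannot be learned in polynomial time under a lattice assumption, so polynomial width should not be expected in Proposition~\ref{prop:circuits}.

\section{Conclusions}
\label{sec:conclusions}

With a saturating activation and a final normalization, a wide enough network under the default scaling learns two-layer teachers from polynomially many examples.
For hard saturation this holds for any order of the data, and it survives learning rates at which hidden layers are unstable.
For tanh, the instability is what produces the useful features.
Dynamical stability is therefore not necessary for learning.

The guarantees rest on exponentially rare neurons whose amplitudes grow while their directions stay fixed.
They describe the infinite-width limit and say nothing about networks of practical width.
We have not proved a corresponding result for unbounded activations, or for networks without a trainable gain.

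\begin{thebibliography}{99}

\bibitem{jacot} A.~Jacot, F.~Gabriel, C.~Hongler. Neural tangent kernel: Convergence and generalization in neural networks. NeurIPS, 2018.
\bibitem{mei} S.~Mei, A.~Montanari, P.-M.~Nguyen. A mean field view of the landscape of two-layer neural networks. PNAS, 2018.
\bibitem{cb18} L.~Chizat, F.~Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. NeurIPS, 2018.
\bibitem{cb20} L.~Chizat, F.~Bach. Implicit bias of gradient descent for wide two-layer neural networks trained with the logistic loss. COLT, 2020.
\bibitem{wei} C.~Wei, J.~D.~Lee, Q.~Liu, T.~Ma. Regularization matters: Generalization and optimization of neural nets v.s.\ their induced kernel. NeurIPS, 2019.
\bibitem{golikov} E.~A.~Golikov. Dynamically stable infinite-width limits of neural classifiers. arXiv:2006.06574, 2020.
\bibitem{he} K.~He, X.~Zhang, S.~Ren, J.~Sun. Delving deep into rectifiers. ICCV, 2015.
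\bibitem{haas} M.~Haas, S.~Bordt, U.~von Luxburg, L.~C.~Vankadara. On the surprising effectiveness of large learning rates under standard width scaling. NeurIPS, 2025.
\bibitem{yanghu} G.~Yang, E.~J.~Hu. Tensor Programs IV: Feature learning in infinite-width neural networks. ICML, 2021.
\bibitem{rms} B.~Zhang, R.~Sennrich. Root mean square layer normalization. NeurIPS, 2019.
\bibitem{ghr} M.~Goldmann, J.~H{\aa}stad, A.~Razborov. Majority gates vs.\ general weighted threshold gates. Computational Complexity, 1992.
\bibitem{barron} A.~R.~Barron. Universal approximation bounds for superpositions of a sigmoidal function. IEEE Transactions on Information Theory, 1993.
\bibitem{bach} F.~Bach. Breaking the curse of dimensionality with convex neural networks. JMLR, 2017.
\bibitem{telgarsky} M.~Telgarsky. Feature selection with gradient descent on two-layer networks in low-rotation regimes. arXiv:2208.02789, 2022.
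\bibitem{littlestone} N.~Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. Machine Learning, 1988.
\bibitem{amid} E.~Amid, M.~K.~Warmuth. Winnowing with gradient descent. COLT, 2020.
\bibitem{woodworth} B.~Woodworth et al. Kernel and rich regimes in overparametrized models. COLT, 2020.
\bibitem{edelman} B.~L.~Edelman, S.~Goel, S.~Kakade, E.~Malach, C.~Zhang. Pareto frontiers in neural feature learning: Data, compute, width, and luck. arXiv:2309.03800, 2023.
\bibitem{ba} J.~Ba, M.~A.~Erdogdu, T.~Suzuki, Z.~Wang, D.~Wu, G.~Yang. High-dimensional asymptotics of feature learning: How one gradient step improves the representation. NeurIPS, 2022.
\bibitem{damian} A.~Damian, J.~D.~Lee, M.~Soltanolkotabi. Neural networks can learn representations with gradient descent. COLT, 2022.
\bibitem{novikoff} A.~Novikoff. On convergence proofs on perceptrons. Symposium on the Mathematical Theory of Automata, 1962.
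\bibitem{freund} Y.~Freund, R.~E.~Schapire. Large margin classification using the perceptron algorithm. Machine Learning, 1999.
\bibitem{allenzhu} Z.~Allen-Zhu, Y.~Li. What can ResNet learn efficiently, going beyond kernels? NeurIPS, 2019.
\bibitem{barzilai} D.~Barzilai. A distribution-free separation between learned and fixed features. arXiv:2610.25335, 2026.
\bibitem{ordinary} Distribution-free learning by ordinary SGD can require superpolynomial dimension in fixed features. arXiv:2612.26136, 2026.
\bibitem{klivans} A.~R.~Klivans, A.~A.~Sherstov. Cryptographic hardness for learning intersections of halfspaces. JCSS, 2009.

\end{thebibliography}

\appendix

\section{A mistake bound for arbitrarily moving features}
\label{sec:app_core}

All three theorems rest on one deterministic lemma.
It uses only the form of $f$ in \eqref{eq:model}, the update \eqref{eq:ag} and the bound $|h_j| \le 1$.
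The features may change in any way between steps.

Fix a run of $T$ steps and a number $p > 0$.
A \emph{block} consists of a set $J$ of at least $pd$ neurons, a sign $\varsigma$, and numbers $\mu_i^{(k)}$, such that
\[
\varsigma a_j^{(0)} \ge 0
\quad\text{and}\quad
\varsigma\, y_i^{(k)} h_j^{(k)}(\xx_i^{(k)}) \ge \mu_i^{(k)}
\qquad \text{for all } j \in J,\ k<T,\ i \le B .
\]
Define $M_k = \frac1d \sum_j \bigl( (a_j^{(k)})^2 + (g_j^{(k)})^2 \bigr)$.

\begin{lemma}
\label{lemma:core}
Let $\gamma \in (0,1]$, $0<\eta \le \kappa\gamma/3$ and $M_0 \le 2$.
Take a probability distribution on finitely many blocks, and let $\bar\mu_i^{(k)}$ be the mean of $\mu_i^{(k)}$ under it.
Then
\[
\frac{\#\{\text{mistakes}\}}{B}
\le \frac{3L}{\eta\gamma} + \frac{6 \mathcal H}{\kappa\gamma},
\qquad
L = \ln\frac{4 + 2T/d}{p},
\qquad
\mathcal H = \frac1B \sum_{k,i} \bigl(\gamma - \bar\mu_i^{(k)}\bigr)_+ .
\]
\end{lemma}

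\begin{proof}
Put $\bar\eta = \eta/\kappa \le 1/3$, $\bar e_k = \frac{\eta}{B} \sum_i \omega_i^{(k)}$ and $S = \sum_{k<T} \bar e_k$.
Since $r \ge \kappa$, we have $|e_j^{(k)}| \le \bar e_k \le \bar\eta$.

We first bound $M_T$ from above.
The inequality $z/(1+e^z) \le 1/2$ holds for all real $z$, so
\[
\sum_j e_j a_j g_j = \frac{\eta}{B} \sum_i \frac{y_i f(\xx_i)}{1+e^{y_i f(\xx_i)}} \le \frac{\eta}{2}.
\]
The identity $(a+eg)^2 + (g+ea)^2 = (1+e^2)(a^2+g^2) + 4eag$ now gives $M_{k+1} \le (1+\bar e_k^2) M_k + 1/d$.
Therefore
\begin{equation}
M_k \le (2 + T/d)\, e^{\bar\eta S} \qquad \text{for all } k \le T.
\label{eq:upper}
\end{equation}

We next bound $M_T$ from below.
Take a block and a neuron $j \in J$.
The quantity $g_j + \varsigma a_j$ is initially at least $1$, and step $k$ multiplies it by $1 + \varsigma e_j^{(k)}$.
Since $\ln(1+e) \ge e - e^2$ for $|e| \le 1/2$,
\[
\ln\bigl(g_j^{(T)} + \varsigma a_j^{(T)}\bigr)
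\ge \frac{\eta}{B} \sum_{k,i} \omega_i^{(k)} \mu_i^{(k)} - \bar\eta S .
\]
We have $a^2+g^2 \ge (g+\varsigma a)^2/2$.
Summing over $J$ and comparing with \eqref{eq:upper}, we obtain
\[
\frac{2\eta}{B} \sum_{k,i} \omega_i^{(k)} \mu_i^{(k)} \le L + 3\bar\eta S .
\]

Average this inequality over the blocks.
Since $0 \le \eta\omega_i^{(k)} \le \bar\eta$, the averaged left-hand side is at least $2\gamma S - 2\bar\eta \mathcal H$.
As $3\bar\eta \le \gamma$, it follows that $\gamma S \le L + 2\bar\eta\mathcal H$.
Finally, $r \le \sqrt2$, so every mistake has $\omega \ge 1/(2\sqrt2) \ge 1/3$.
Hence $S \ge \eta \, \#\{\text{mistakes}\}/(3B)$, and the claim follows.
\end{proof}

We will use two elementary facts.
By Markov's inequality, $M_0 = 1 + \|\mathbf a^{(0)}\|^2/d$ exceeds $2$ with probability at most $1/d$.
By the Chernoff bound, if each of $d$ independent neurons has a property with probability at least $2p$, then fewer than $pd$ of them have it with probability at most $e^{-pd/4}$.

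\section{Proofs for hard saturation}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:app_main}

Let $\mathcal C = \{\vv: |\vv^T \xx| \le c \text{ for all } \xx \in \XX\}$.
This set is symmetric, and its standard Gaussian measure is at least $1/2$.
For $c = \sqrt{2D}$ this follows from Markov's inequality for $\|\vv\|^2$.
For $c = \sqrt{2\ln(4|\XX|)}$ it follows from a union bound over $\XX$.
By symmetry, for a unit vector $\uu$ and $\ww \sim \NN(0,I)$,
\[
\PP(\ww \in \Lambda\uu + \mathcal C)
= e^{-\Lambda^2/2} \, \EE\bigl[ \mathbf 1\{\ww \in \mathcal C\} \cosh(\Lambda \uu^T \ww) \bigr]
\ge \tfrac12 e^{-\Lambda^2/2}.
\]

For $l \le N$ and $\varsigma \in \{-1,1\}$, define
\[
J_{l,\varsigma} = \bigl\{ j: \ \varsigma a_j^{(0)} \ge 0, \ \ \ww_j^{(0)} \in \varsigma\Lambda\uu_l + \mathcal C \bigr\}.
\]
A neuron belongs to this set with probability at least $2p$, where $p = e^{-\Lambda^2/2}/8$.
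Thus all $2N$ sets have at least $pd$ elements, and $M_0 \le 2$, except with probability $2N e^{-pd/4} + 1/d \le \beta$.
This event does not depend on the sequence of examples, and we assume it from now on.

For $j \in J_{l,\varsigma}$ and $\xx \in \XX$, the initial preactivation has sign $\varsigma \sign(\uu_l^T \xx)$.
Its absolute value is at least $\Lambda\rho - c > z_0$.
So $\phi'$ vanishes there, and \eqref{eq:w} shows by induction that $\ww_j$ never changes.
Hence $J_{l,\varsigma}$ is a block with
\[
\mu^{(k)} = \varsigma\, y^{(k)} \phi_{\varsigma \sign(\uu_l^T \xx^{(k)})} .
\]
The mean of this number over the two signs is $\delta_\phi \, y^{(k)} \sign(\uu_l^T \xx^{(k)})$.
Giving $J_{l,\varsigma}$ the weight $\nu_l/2$, we get $\bar\mu^{(k)} = \delta_\phi \, y^{(k)} F(\xx^{(k)})$.
Lemma~\ref{lemma:core}, applied with margin $\delta_\phi\gamma$, gives \eqref{eq:bound}.
\qed

\subsection{Proofs of Propositions~\ref{prop:circuits} and~\ref{prop:barron}}
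\label{sec:app_props}

\begin{proof}[Proof of Proposition~\ref{prop:circuits}]
Discard the terms with $b_l = 0$.
Take $\uu_l = \sign(b_l) \vv_l/\|\vv_l\|$ and $\nu_l$ proportional to $|b_l|$.
A nonzero integer has absolute value at least one.
So Condition~\ref{cond:teacher} holds with $\rho = 1/(W_1\sqrt{n+1})$, and $yF \ge 1/W_2$.
Both general bounds follow from \eqref{eq:clean}.

A parity of $m$ bits is a function of their sum, with $m$ jumps of size $2$.
It is therefore a signed sum of $m$ threshold gates and at most one constant gate.
The thresholds are integers of absolute value less than $m$ that the sum never equals.
Hence $W_1^2 \le m + m^2$ and $W_2 \le m+1$.

A term with $m' \le m$ literals is the sign of their sum minus $m'-1$.
An OR of $s$ terms is the sign of their sum plus $s-1$.
Hence $W_1^2 \le m+m^2$ and $W_2 \le 2s-1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:barron}]
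Let $n_0 = \lceil 2\sqrt D/\gamma \rceil$ and $Q = n_0 R$.
Round each coordinate of $\theta$ toward zero to a multiple of $1/n_0$.
This keeps $\|\theta\| \le 1$, leaves finitely many values of $\theta$, and changes $G$ by at most $\gamma/2$.
After rounding, $t = \theta^T\xx$ lies in $Q^{-1}\mathbb Z \cap [-1,1]$.
For such $t$,
\[
\max(0,t) = \frac12 + \frac{1}{2Q} \sum_{i=1}^Q \sign(t - \tau_i),
\qquad
\tau_i = \frac{i - 1/2}{Q},
\qquad
|t - \tau_i| \ge \frac{1}{2Q}.
\]
Let $\mathbf e$ be the first basis vector, so that $\mathbf e^T \xx = 1/R$.
Then $1 = \sign(\mathbf e^T\xx)$ and $t - \tau_i = (\theta - \tau_i R \mathbf e)^T \xx$, where $\|\theta - \tau_i R\mathbf e\| \le 2R$.
The rounded teacher thus satisfies Condition~\ref{cond:teacher} with $\rho = 1/(4 n_0 R^2)$, and it has margin $\gamma/2$.
Now apply \eqref{eq:clean}.
\end{proof}

\section{Proof of Theorem~\ref{thm:deep}}
\label{sec:app_deep}

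Take $\XX$ to be the set of the $T$ inputs.
Define $\Lambda$ and $J_{l,\varsigma}$ as in Appendix~\ref{sec:app_main}, using the rows of $W_1$.
Put
\[
\Lambda_b = z_0 + H \sqrt{2 \ln(8NHT/\beta)},
\qquad
p = \tfrac{1}{16} \exp\bigl(-\Lambda^2/2 - 3H\Lambda_b^2\bigr).
\]
Let $J'_{l,\varsigma}$ consist of those $j \in J_{l,\varsigma}$ whose initial biases in all residual branches are at most $-\Lambda_b$.
Since $\Lambda_b \ge 1$, one bias meets this requirement with probability at least $(2\pi)^{-1/2} e^{-(\Lambda_b+1)^2/2} \ge e^{-3\Lambda_b^2}$.
So $j \in J'_{l,\varsigma}$ with probability at least $4p$, independently over $j$.
For large $d$, all these sets have at least $2pd$ elements, and $M_0 \le 2$, except with probability $\beta/2$.
We condition on the initial values of $W_1$, $\mathbf a$ and the biases.

Fix $j \in J'_{l,\varsigma}$.
Consider an auxiliary network in which the $j$-th output of every residual branch is replaced by zero.
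Train it on the same examples from the same initialization.
Its trajectory does not depend on the $j$-th rows of $W_2, \ldots, W_H$.
All of its hidden vectors satisfy $\|\hh\|^2/d \le H^2$.
Given that trajectory, the product of one of these initial rows with the auxiliary input of its branch is a centered Gaussian of variance at most $H^2$.

Call $j$ \emph{silent} if all these products, over all branches and all $T$ steps, are less than $\Lambda_b - z_0$.
By a union bound, $j$ fails to be silent with probability at most $\beta/(8N)$.

For a silent $j$, the true and auxiliary trajectories coincide.
This follows by induction over steps and, within each step, over layers.
Indeed, the $j$-th preactivation of each true branch is below $-z_0$, so its output and its derivative both vanish.
Its row and bias stay unchanged, and every other parameter receives the same gradient in the two networks.
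Consequently $h_j^H = h_j^1$ on every example.
The $j$-th row of $W_1$ also stays unchanged, since its gradient contains the factor $\phi' = 0$.

By Markov's inequality, more than half of a set $J'_{l,\varsigma}$ fails to be silent with probability at most $\beta/(4N)$.
Hence, with total probability at least $1-\beta$, each of the $2N$ sets contains at least $pd$ silent neurons and $M_0 \le 2$.

Replacing $\hh^H$ by $\hh^H/H$ and $\kappa$ by $\kappa/H$ leaves $f$ unchanged and bounds the features by one.
The silent neurons form blocks with $\bar\mu^{(k)} = y^{(k)} F(\xx^{(k)})/(2H)$, because $\delta_\phi = 1/2$.
Apply Lemma~\ref{lemma:core} with margin $\gamma/(2H)$ and stabilizing constant $\kappa/H$.
It bounds the number of mistakes by
\[
\frac{36 H^3 L}{\kappa\gamma^2} + \frac{6H}{\kappa\gamma} \sum_{k<T} \bigl(\gamma - y^{(k)}F(\xx^{(k)})\bigr)_+ .
\]
For $d \ge T$ we have $L = O(\Lambda^2 + H\Lambda_b^2)$, which proves the theorem.
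\qed

\section{Proof of Theorem~\ref{thm:tanh}}
\label{sec:app_tanh}

Write $(\xx_i,y_i)_{i \le B}$ for the batch of step $0$.
We call the examples of steps $1, \ldots, T-1$ \emph{later} examples.
For $I \subset \{1,\ldots,B\}$, put $\zeta_I = \sum_{i \in I} y_i \xx_i$.
We say that $I$ \emph{covers} $(\xx,y)$ if $y \zeta_I^T \xx \ge 1$.
Set $\alpha = \varepsilon/10$ and
\[
A = \frac{4B}{\alpha}, \qquad
z_* = \frac12 \ln\frac{96AB}{\kappa}, \qquad
p = \frac{1}{32} \exp\Bigl(-2Bz_* - \frac{B z_*^2}{2\lambda}\Bigr).
\]
We first show that the initial step creates neurons for every subset $I$.
We then show that some vote over subsets has a margin.

\begin{lemma}
\label{lemma:dictionary}
Fix all examples, and suppose that the Gram matrix $\Gamma$ of the first batch satisfies $\Gamma \succeq \lambda \, \mathrm{Id}$.
There is a polynomial $P$ in $(B,T,1/\alpha,1/\lambda,1/\gamma)$ such that, if $d \ge e^P$ and $\eta_w \ge P\sqrt d\ln d$, the following holds with probability at least $1-4\alpha$.
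We have $M_0 \le 2$, and for every $I$ there are at least $pd$ neurons $j$ such that $a_j^{(0)} > 0$ and
\[
y\, h_j^{(k)}(\xx) \ge 1-\gamma/4
\]
for all $1 \le k < T$ and all later examples $(\xx,y)$ covered by $I$.
\end{lemma}

\begin{proof}
We use $\xx^T\xx' \ge 1/2$, $0<\phi'(z) \le \min\{1, 4e^{-2|z|}\}$ and $|\phi''| \le 1$.
Each requirement on $d$ or $\eta_w$ below is met by enlarging $P$.
In particular, $M_0 \le 2$ except with probability $\alpha$.

\emph{Initial loss derivatives.}
Given the hidden weights, $f^{(0)}(\xx_i)$ is a centered Gaussian of variance at most one.
Thus $\EE e^{|f^{(0)}(\xx_i)|} < 4$, and $\max_i e^{|f^{(0)}(\xx_i)|} \le A$ except with probability $\alpha$.
On this event, the vector $\omega$ of step $0$ lies in the cube $[1/(3A), 1/\kappa]^B$.

Put $\omega_* = 1/(6A)$ and $\tau = 1/(32B^2T)$.
Choose a net of this cube with accuracy $\omega_*\tau/(2B)$ in the maximum norm.
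The logarithm of its size is polynomial.
The net lets us avoid the dependence of $\omega$ on the neurons.

\emph{Suitable neurons.}
Fix $I$ and a net point $\hat\omega$.
For $\vartheta \in [\frac{1}{4B},\frac{1}{2B}]^B$, define
\[
V_\vartheta(\xx) = \sum_i \bigl(\mathbf 1\{i \in I\} + \vartheta_i\bigr) y_i \, \xx_i^T \xx .
\]
Then $|V_\vartheta(\xx) - \zeta_I^T\xx| \le 1/2$, so $V_\vartheta$ has the correct sign on covered examples.

For fixed $\xx$, the value $V_\vartheta(\xx)$ is affine in $\vartheta_1$, with slope at least $1/2$ in absolute value.
So $|V_\vartheta(\xx)| \le \tau$ on at most a fraction $16B\tau$ of the cube of values of $\vartheta$.
There are at most $BT$ later inputs.
Hence the set
\[
\Theta = \{\vartheta: |V_\vartheta(\xx)| > \tau \text{ for all later inputs } \xx\}
\]
has volume at least $\frac12 (4B)^{-B}$.

Call neuron $j$ \emph{suitable} if $\sqrt d\, a_j^{(0)} \ge 1$ and its initial preactivations $z_i = \xx_i^T\ww_j^{(0)}$ satisfy, for some $\vartheta \in \Theta$,
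\begin{equation}
z_i > 0, \qquad \hat\omega_i \, \phi'(z_i) = \omega_* \bigl(\mathbf 1\{i \in I\} + \vartheta_i\bigr)
\qquad \text{for all } i \le B .
\label{eq:suitable}
\end{equation}
The prescribed values of $\phi'$ lie in $[\kappa/(24AB), 3/4]$.
So each $\vartheta$ determines a unique $z \in (0,z_*]^B$.
Since $|\partial\vartheta_i/\partial z_i| \le 6A/\kappa$, the set of such $z$ has volume at least $\frac12 (\kappa/(24AB))^B$.

The vector $z$ has law $\NN(0,\Gamma)$, and $\det\Gamma \le 1$ by Hadamard's inequality.
Its density on this set is therefore at least $(2\pi)^{-B/2} e^{-Bz_*^2/(2\lambda)}$.
The independent requirement on $a_j^{(0)}$ has probability at least $1/8$.
Since $24\sqrt{2\pi} \le 96$, a neuron is suitable with probability at least $2p$.

By the Chernoff bound and a union bound, every pair $(I,\hat\omega)$ has at least $pd$ suitable neurons, except with probability $\alpha$.
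From now on, $\hat\omega$ is a net point closest to $\omega$.

\emph{The first step.}
Put $Z = \eta_w \omega_* \tau/(12B\sqrt d)$.
We may assume that $Z \ge T + 2\ln d$.
All initial preactivations on later inputs are at most $Z$ in absolute value, except with probability $2dBTe^{-Z^2/2} \le \alpha$.

Let $j$ be suitable, and let $\xx$ be a later input.
By \eqref{eq:w} and \eqref{eq:suitable},
\[
\Bigl| \xx^T \Delta\ww_j^{(0)} - \frac{\eta_w}{B} a_j^{(0)} \omega_* V_\vartheta(\xx) \Bigr|
\le \frac{\eta_w}{B} \Bigl( \frac{a_j^{(0)} \omega_* \tau}{2} + \frac{AB}{d\kappa^2} \Bigr)
\le \frac{\eta_w}{B} \cdot \frac{3 a_j^{(0)} \omega_* \tau}{4}.
\]
The two terms in the middle come from the net and from the normalization, respectively.
The last inequality holds once $\sqrt d \ge 4AB/(\kappa^2\omega_*\tau)$.
So the increment has the sign of $V_\vartheta(\xx)$ and absolute value at least $3Z$.
After the first step, the preactivation has this sign and absolute value at least $2Z$.

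\emph{Later steps.}
We claim that $\|\ww_j^{(k)} - \ww_j^{(1)}\| \le Z$ for $1 \le k \le T$.
By \eqref{eq:upper}, $M_k \le 3e^T$.
Also, $|a_jg_j| \le dM_k/2$ and $|f| \le dM_k/(2\kappa)$.
As long as the claim holds, all preactivations of $j$ on later inputs have absolute value at least $Z$, and \eqref{eq:w} gives
\[
\|\Delta\ww_j^{(k)}\| \le \eta_w \cdot 4e^{-2Z} \cdot \frac{3de^T}{\kappa^3}.
\]
The sum of $T$ such increments is at most
\[
Z \cdot \frac{144\, BT d^{3/2} e^{T-2Z}}{\kappa^3 \omega_* \tau} \le Z,
\]
because $e^{2Z} \ge e^{2T} d^4$.
The claim follows by induction.

Thus $y\, h_j^{(k)}(\xx) \ge \tanh Z \ge 1-\gamma/4$ on covered later examples.
We have excluded four events, each of probability at most $\alpha$.
\end{proof}

A sum of signed examples need not approximate a given teacher unit.
It is enough for the sum to be correct where that unit is correct, and the next lemma arranges this.

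\begin{lemma}
\label{lemma:cover}
There are a distribution on subsets $I$ and a function $U(\xx,y) \ge 0$, both determined by the first batch, such that for all $(\xx,y)$
\[
2\,\PP_I\bigl(I \text{ covers } (\xx,y)\bigr) - 1 \ge yG(\xx) - \gamma/4 - 2U(\xx,y).
\]
Moreover, $\EE U(\xx,y) \le 240/(\gamma^2 B)$, where the expectation is over the first batch and an independent $(\xx,y) \sim \DD$.
\end{lemma}

\begin{proof}
Draw $(\varsigma,\theta) \sim \nu$ and an independent $t$ uniform on $[0,1]$.
Define a random vector $\vv$ by $\vv^T\xx = \varsigma$ with probability $1/2$, and by $\vv^T\xx = \varsigma(\theta^T\xx - t)$ otherwise.
The constant coordinate of $\xx$ makes this possible with $\|\vv\| \le 1 + 2/\sqrt3 < 2.2$.

We have $\EE \sign(\vv^T\xx) = G(\xx)$ and $\PP(0 < y\vv^T\xx \le \gamma/4) \le \gamma/8$.
Therefore
\begin{equation}
2\,\PP_\vv(y\vv^T\xx > \gamma/4) - 1 \ge yG(\xx) - \gamma/4 .
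\label{eq:vote}
\end{equation}

Given $\vv$, start from $I_0 = \emptyset$ and scan the first batch.
Put $I_i = I_{i-1} \cup \{i\}$ if $y_i\vv^T\xx_i > \gamma/4$ and $I_{i-1}$ does not cover $(\xx_i,y_i)$.
Otherwise put $I_i = I_{i-1}$.
Each insertion increases $\vv^T\zeta_I$ by more than $\gamma/4$ and increases $\|\zeta_I\|^2$ by at most $3$.
By the Cauchy--Schwarz inequality, there are at most $48\|\vv\|^2/\gamma^2 \le 240/\gamma^2$ insertions.

Now let $I = I_{i-1}$, where $i$ is uniform on $\{1,\ldots,B\}$, and define
\[
U(\xx,y) = \PP_{\vv,i}\bigl( y\vv^T\xx > \gamma/4 \text{ and } I \text{ does not cover } (\xx,y) \bigr).
\]
The first claim follows from \eqref{eq:vote}.
The $i$-th example is independent of $(\vv,I_{i-1})$.
So $B\,\EE U$ equals the expected number of insertions, which gives the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tanh}]
With probability at least $1-5\alpha = 1-\varepsilon/2$, the first batch is well conditioned and the conclusion of Lemma~\ref{lemma:dictionary} holds.
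On this event, each $I$ defines a block with $\varsigma = 1$.
Its numbers $\mu_i^{(k)}$ equal $1-\gamma/4$ on covered later examples and $-1$ on all other examples.

Weight these blocks by the distribution of Lemma~\ref{lemma:cover}.
On a later example we have $\bar\mu \ge yG(\xx) - \gamma/2 - 2U(\xx,y)$, and hence
\[
(\gamma/2 - \bar\mu)_+ \le (\gamma - yG(\xx))_+ + 2U(\xx,y).
\]
On the first batch, $(\gamma/2-\bar\mu)_+ \le 2$.

Apply Lemma~\ref{lemma:core} with margin $\gamma/2$ on the good event, and bound the number of mistakes by $BT$ on its complement.
Batch $k$ is independent of $f^{(k)}$.
So the expected number of mistakes, divided by $BT$, equals the left-hand side of the theorem.
It is at most
\[
\frac{\varepsilon}{2} + \frac{36L}{\kappa\gamma^2 T}
+ \frac{12}{\kappa\gamma} \Bigl( \frac{2}{T} + \frac{480}{\gamma^2 B} + \EE(\gamma - yG(\xx))_+ \Bigr).
\]
We may assume that $B \ge 2/\varepsilon$ and $d \ge T$.
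Then $L \le \ln(6/p) = O(B\ln^2 B/\lambda)$, a bound that does not involve $T$.
Choosing $C_1$ and then $C_2$ large enough makes the terms without $G$ sum to at most $\varepsilon$.
\end{proof}

\end{document}
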